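# Minimax Coverage Error for Online Conformal Inference in a Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive conformal inference (ACI) adjusts the nominal level of a prediction set online. Gibbs and Candès bounded its mean squared state-conditional coverage error by $O(L\sqrt\Delta)$ in hidden Markov models whose miscoverage curves are $L$-Lipschitz and whose ideal level moves by $\Delta$ per step on average. We determine how far this can be improved by any method that chooses a level in the same family of sets. Suppose the curves also grow at rate at least $\ell\ge 0$ away from the ideal level. For a fixed coverage target, $L\ge2$, $\ell\le1/2$ and $L\Delta\le1$, the minimax long-run error is of order
$$\min\{\sqrt{L\Delta},\ L\ell^{-1/3}\Delta^{2/3}\}.$$
The original assumptions correspond to $\ell=0$. There the square root cannot be improved even by a method that knows the model, and tuned ACI is rate optimal. When $\ell\gg L\sqrt{L\Delta}$, every constant step size is suboptimal. More generally, we find the minimax frequency of coverage errors of any given small size, up to universal constants. One method attains all these rates. It has no tuning parameters and observes only whether each set covered.

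## 1 Introduction

An online prediction method can have the right coverage frequency over a long period while its sets are badly miscalibrated at most individual times. Ruling this out requires a guarantee on the coverage probability at each step, and hence an assumption on how the data change. Gibbs and Candès [1] gave such a guarantee for *adaptive conformal inference* (ACI) under an unusually weak measure of change. The data distribution may jump at every step, as long as one number, the level that gives exact coverage, moves slowly.

In this paper we ask whether their guarantee is the best possible. There is good reason to expect that it is not. ACI tracks a moving parameter by gradient descent, and its squared error scales as the square root of the parameter's average movement $\Delta$. In the analogous regression problem, nonlinear estimators improve $\Delta^{1/2}$ to $\Delta^{2/3}$ [8, 9].

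We show that no such improvement exists under the assumptions of [1]. The obstruction is a model with four hidden states, in which coverage is sensitive to the level only on rare, unpredictable occasions. These occasions contribute to the error in proportion to their frequency, but supply information only in proportion to its square. We then find how much sensitivity must be assumed in every state for the faster rate to return, and we give a method that is optimal across the whole range.

### 1.1 Adaptive conformal inference

Fix a target miscoverage $\alpha\in(0,1)$ and write $v:=\alpha(1-\alpha)$. A score $S$ and a non-decreasing quantile function $\hat Q$ define the sets
$$\hat C_t(p):=\{y:S(X_t,y)\le\hat Q(1-p)\},$$
with $\hat C_t(p)=\mathbb R$ for $p\le0$ and $\hat C_t(p)=\emptyset$ for $p\ge1$. A *method* chooses a level $\alpha_t$ from the data $\{(X_s,Y_s)\}_{s<t}$ and an independent random seed. Let
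$$\mathrm{err}_t:=\mathbb 1\{Y_t\notin\hat C_t(\alpha_t)\},\qquad e_t:=\mathrm{err}_t-\alpha .$$
ACI with step size $\gamma>0$ starts from $\alpha_1\in[0,1]$ and sets $\alpha_{t+1}=\alpha_t-\gamma e_t$.

In the hidden Markov model of [1], the environment $\{A_t\}$ is a stationary Markov chain. Given the chain, the data are independent with $(X_t,Y_t)\sim P_{A_t}$. The miscoverage curve of state $a$ and the *coverage gap* at time $t$ are
$$M(p|a):=\mathbb P(Y_t\notin\hat C_t(p)\mid A_t=a),\qquad g_t:=M(\alpha_t|A_t)-\alpha .$$
Suppose each curve is $L$-Lipschitz and equals $\alpha$ at a level $\alpha^*_a\in(0,1)$, and that $\mathbb E|\alpha^*_{A_{t+1}}-\alpha^*_{A_t}|\le\Delta$. Theorem 4.2 of [1] states that ACI, once stationary, satisfies
$$\mathbb E[g_t^2]\le\frac{L(1+\gamma)}{\gamma}\Delta+\frac{L\gamma}{2}.\tag{1}$$
The best choice of $\gamma$ gives order $L\sqrt\Delta$. We will see that this can be reduced to order $\sqrt{L\Delta}$ and no further.

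The table summarizes our results on the worst-case long-run average of $g_t^2$. Here $\ell$ is a lower bound on the growth of the curves, defined in Section 4.2.1. We assume $L\ge2$, $0\le\ell\le1/2$ and $L\Delta\le1$. Each entry is both an upper and a lower bound, up to constants depending only on $\alpha$.

| | $\ell\le L\sqrt{L\Delta}$ | $\ell\ge L\sqrt{L\Delta}$ |
|---|---|---|
| ACI with the best constant step size | $\sqrt{L\Delta}$ | $\sqrt{L\Delta}$ |
| Best possible method | $\sqrt{L\Delta}$ | $L\ell^{-1/3}\Delta^{2/3}$ |

## 2 Adapting to shifts at every scale

A single step size cannot be right for both small and large movements of the ideal level. Our method instead keeps a collection of *tests*. Each test records evidence that the levels near some grid point have recently been too high or too low. The method then picks a level at which the evidence balances.

A test is a tuple $\lambda=(\sigma,j,k,K)$ with $\sigma\in\{-1,1\}$ and integers $j,k,K\ge1$. Its grid width, learning rate, scale, starting time and weight are
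$$\omega:=2^{-j},\quad \eta:=2^{-k},\quad \varepsilon:=\frac1{\exp(K)-1},\quad t_\lambda:=2^{\max\{j,k,K\}},\quad \pi_\lambda:=\frac1{2j(j+1)k(k+1)K(K+1)} .$$
The weights sum to one. For $0\le i\le2^j$, let $h_i(p):=\max\{0,1-|p/\omega-i|\}$. These hat functions sum to one on $[0,1]$.

The test keeps one counter for each grid point. We set $c_{t,i}=0$ for $t\le t_\lambda$, and for $t\ge t_\lambda$ we update
$$c_{t+1,i}:=\operatorname{clip}_{[0,K]}\Big(c_{t,i}+\log\big(1+\eta\sigma e_th_i(\alpha_t)\big)\Big),\tag{2}$$
where $\operatorname{clip}$ denotes projection onto an interval. The test's signed evidence against level $p$, and its cumulative gain, are
$$f^\lambda_t(p):=\sigma\varepsilon\sum_ih_i(p)\big(\exp(c_{t,i})-1\big)\in[-1,1],\qquad G^\lambda_t:=\sum_{s\le t}e_sf_s^\lambda(\alpha_s).$$
We add one more test, $\lambda=0$, with $f^0_t\equiv1$ and $\pi_0=1$.

At time $t$, form the continuous function
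$$F_t(p):=\sum_\lambda\pi_\lambda G^\lambda_{t-1}f^\lambda_t(p)$$
and choose
$$\alpha_t:=\begin{cases}0,&\text{if }F_t(0)\ge0,\\ 1,&\text{if }F_t(0)<0\text{ and }F_t(1)\le0,\\ \text{a zero of }F_t\text{ in }(0,1),&\text{otherwise.}\end{cases}\tag{3}$$
We call this the *multiscale method*. Its only inputs are $\alpha$ and the bits $\mathrm{err}_t$.

Only $O(\log^3t)$ tests have started by time $t$, and each changes at most two counters per step. The function $F_t$ is piecewise linear on a grid with at most $t$ cells. A zero can therefore be found exactly by bisection in $O(\log^4t)$ arithmetic operations.

## 3 Related Work

The closest upper bounds are (1) and its extensions. Gibbs and Candès [2] learn the step size by aggregating copies of ACI. Assuming a lower bound on the density, they control the squared error at order $\sqrt\Delta$ plus a term depending on the window length. Their result is local in time, which ours is not. Other aggregation schemes appear in [3, 4], and El Halabi and Brandt [5] extend (1) to delayed feedback.

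The closest lower bounds are those of Liang, Ren and Chen [6]. For independent data they find the minimax absolute coverage gap, up to logarithms, under change points or a budget on the Kolmogorov–Smirnov distance between successive score distributions. They note that the optimality of existing guarantees in settings such as hidden Markov models had been largely unexplored. Their budget constrains the whole distribution, whereas $\Delta$ constrains only one quantile. Our example exploits this difference. Gui, Barber and Ma [7] study another limitation, the cost of enforcing long-run coverage on every sequence. Our lower bound places no such requirement on the method.

The exponent $2/3$, and the failure of linear methods to attain it, are known for estimating sequences of bounded variation [8, 9]. The lower bound in our Theorem 5.1 is a conformal counterpart of that failure. Curvature is also known to affect the rates of non-stationary stochastic optimization [10], for a different loss and measure of change.

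We use several existing tools. Rule (3) and the proof of Proposition 4.1 are instances of defensive forecasting [12], and related ideas have been applied to quantiles in [13, 14]. The counters are capped CUSUM statistics [15]. Their analysis combines the tracking argument of [16] with the second-order argument of [17]. Lemma 4.1 is a non-asymptotic, two-state form of a filtering lower bound of Khasminskii and Zeitouni [11].

## 4 Coverage guarantees and their limits

### 4.1 Distribution-free results

The multiscale method attains the target coverage frequency on every data sequence.

**Proposition 4.1.** *For any data and every $T$, the multiscale method satisfies $\sum_\lambda\pi_\lambda(G_T^\lambda)^2\le2T$. In particular,*
$$\Big|\frac1T\sum_{t=1}^T\mathrm{err}_t-\alpha\Big|\le\sqrt{2/T}.$$

**Proof:** Level $0$ always covers and level $1$ never does, so $e_tF_t(\alpha_t)\le0$ in all three cases of (3). At time $t$ the weighted sum of squares changes by
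$$2e_tF_t(\alpha_t)+e_t^2\sum_\lambda\pi_\lambda f_t^\lambda(\alpha_t)^2\le2 .$$
The second claim follows from the term $\lambda=0$. $\square$

### 4.2 Performance in a hidden Markov model

#### 4.2.1 Setting

Let $\mathcal H(L,\ell,\Delta)$ be the class of models from Section 1.1 that have levels $\alpha_a^*\in(0,1)$ with $M(\alpha_a^*|a)=\alpha$ and satisfy:

- **(A1)** $|M(p|a)-M(p'|a)|\le L|p-p'|$ for all $a$ and all $p,p'\in\mathbb R$.
- **(A2)** $|M(p|a)-\alpha|\ge\ell|p-\alpha_a^*|$ for all $a$ and all $p\in[0,1]$.
- **(A3)** $\mathbb E|\alpha^*_{A_{t+1}}-\alpha^*_{A_t}|\le\Delta$.

For $\ell=0$ these are the model assumptions behind (1). A condition like (A2) is used in Lemma A.3 of [1]. Each curve rises from $0$ to $1$ on $[0,1]$, so necessarily $\ell\le1\le L$. From now on we assume
$$L\ge2,\qquad0\le\ell\le\tfrac12,\qquad\Delta>0,$$
and we write $\kappa:=L/\ell\in[4,\infty]$. Long-run averages are denoted by
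$$\langle Z_t\rangle:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[Z_t].$$

We study how often the gap reaches a tolerance $\delta\in(0,1]$. The answer is given by
$$\Psi(\delta):=\min\Big\{1,\ \kappa z\log\Big(1+\frac1{\kappa\sqrt z}\Big)\Big\},\qquad z:=\frac{\max\{v,2\delta\}\,L\Delta}{\delta^3}.\tag{4}$$
For $\kappa=\infty$ we take the limit, $\Psi(\delta)=\min\{1,\sqrt z\}$. Note that $z=vL\Delta/\delta^3$ when $\delta\le v/2$. Since $r\log(1+1/r)$ increases to $1$ as $r\to\infty$,
$$\Psi(\delta)\le\min\{1,\sqrt z\}\ \text{ always},\qquad \Psi(\delta)\ge(\log2)\min\{1,\sqrt z\}\ \text{ if }\kappa\sqrt z\ge1.\tag{5}$$

#### 4.2.2 A lower bound for all methods

**Example 4.1.** Fix $0<\delta\le v/8$, $\rho\in(0,1]$ and $\nu\in(0,1/2]$, and put $w:=\delta/L$. The hidden state is $A_t=(\xi_t,\zeta_t)$, with independent components.

- The sign $\xi_t\in\{-1,1\}$ starts uniformly and flips with probability $\nu$ at each step. It determines the ideal level.
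- The indicators $\zeta_t$ are i.i.d. Bernoulli$(\rho)$. They determine whether the curve is flat or steep near that level.

With $s_0:=\ell$ and $s_1:=L$, define
$$M(p|\xi,\zeta):=\alpha+s_\zeta\,(p-\alpha-\xi w)\qquad\text{for }|p-\alpha|\le2w .\tag{6}$$
Extend the curve linearly to $(0,0)$ on the left and to $(1,1)$ on the right. To realize these curves, take $X_t\equiv0$, $S(x,y)=y$ and $\hat Q(u)=u$ on $(0,1)$, and let $1-Y_t$ have distribution function $M(\cdot|A_t)$.

The left, middle and right pieces carry probabilities
$$\alpha-(2+\xi)s_\zeta w,\qquad4s_\zeta w,\qquad1-\alpha-(2-\xi)s_\zeta w.\tag{7}$$
Both $s_\zeta w$ and $2w$ are at most $\delta\le\min\{\alpha,1-\alpha\}/8$. Hence the outer probabilities are at least $5\alpha/8$ and $5(1-\alpha)/8$, and the outer slopes lie in $[5/8,8/7]$. All slopes therefore lie in $[\ell,L]$. So (A1) and (A2) hold with $\alpha^*_{(\xi,\zeta)}=\alpha+\xi w$, and this level moves by $2w\nu$ per step on average.

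To see why the example is hard, take $\ell=0$ and regard $\delta$ as a constant, so that $\nu$ is of order $L\Delta$. A level on the wrong side of $\alpha$ costs about $\rho$ per step. One observation carries information about $\xi_t$ of order only $\rho^2$. With $\rho\approx\sqrt\nu$, the sign flips before it can be learned, and the cost is about $\sqrt{L\Delta}$.

The next lemma, proved in Appendix A.1, makes the learning step precise.

**Lemma 4.1.** *Let $\xi_t$ be as in Example 4.1. Suppose that, given $\{\xi_t\}$, the observations $Y_t\sim Q_{\xi_t}$ are independent. Suppose also that $\chi^2(Q_1\|Q_{-1})$ and $\chi^2(Q_{-1}\|Q_1)$ are at most $D$, where $64\nu\le D\le2$. Then for all sufficiently large $t$, every possibly randomized estimator $\hat\xi_t$ based on $Y_1,\dots,Y_{t-1}$ satisfies*
$$\mathbb P(\hat\xi_t\ne\xi_t)\ge\frac25\,\frac\nu D\log\frac D\nu .$$

**Theorem 4.1.** *For every $0<\delta\le v/8$ there is a model in $\mathcal H(L,\ell,\Delta)$ with at most four states in which every method satisfies*
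$$\mathbb P(|g_t|\ge\delta)\ge\Psi(\delta)/80$$
*for all sufficiently large $t$. This holds even if the method knows the model.*

**Proof:** Put $\bar z:=\min\{z,1\}$ and use Example 4.1 with
$$\nu:=\frac{\bar z\delta^2}{2v},\qquad\rho:=\max\{1/\kappa,\sqrt{\bar z}\}.$$
Then $2w\nu=\bar z\delta^3/(vL)\le\Delta$, so (A3) holds.

Given $\{\xi_t\}$ alone, the observations are independent. Their laws $Q_{\pm1}$ are described by (6) and (7), with $s_\zeta$ replaced by
$$s:=(1-\rho)\ell+\rho L\le2\rho L.$$
Both laws are uniform on each of the same three intervals. They give the middle interval equal mass and differ by $2sw$ on each outer interval. Both $\chi^2$ divergences are therefore at most
$$(2sw)^2\cdot\frac85\Big(\frac1\alpha+\frac1{1-\alpha}\Big)\le\frac{32\rho^2\delta^2}{v}=:D .$$
We have $D\le v/2$ and $D/\nu=64\rho^2/\bar z\ge64$, so Lemma 4.1 applies.

Set $\hat\xi_t=1$ if $\alpha_t>\alpha$, and $\hat\xi_t=-1$ otherwise. If $\hat\xi_t\ne\xi_t$ and $\zeta_t=1$, then monotonicity of the curve gives $|g_t|\ge Lw=\delta$. Since $\zeta_t$ is independent of $(\xi_t,\alpha_t)$,
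$$\mathbb P(|g_t|\ge\delta)\ge\rho\cdot\frac25\,\frac\nu D\log\frac D\nu=\frac{\bar z}{80\rho}\log\frac{8\rho}{\sqrt{\bar z}} .$$
If $\rho=\sqrt{\bar z}$, this is at least $\sqrt{\bar z}/80\ge\Psi(\delta)/80$ by (5). Otherwise $\rho=1/\kappa$, $\bar z=z$ and $\kappa\sqrt z<1$. The claim then follows from $8/(\kappa\sqrt z)\ge1+1/(\kappa\sqrt z)$. $\square$

#### 4.2.3 Attaining the lower bound

The multiscale method matches Theorem 4.1, including the logarithm and the dependence on $\alpha$. It does so without knowing $L$, $\ell$, $\Delta$ or $\delta$.

**Theorem 4.2.** *There is a universal constant $C$ such that, in every model in $\mathcal H(L,\ell,\Delta)$ and for every $\delta\in(0,1]$, the multiscale method satisfies*
$$\langle\mathbb 1\{|g_t|\ge\delta\}\rangle\le C\,\Psi(\delta).$$

The proof is in Appendix A.2. If large gaps were frequent, some test would accumulate gains at a linear rate, which Proposition 4.1 forbids.

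Integrating over $\delta$ gives the minimax moments of the gap (Appendix A.3).

**Corollary 4.1.** *Let $L\Delta\le1$, and let $R_q$ be the infimum over methods of the supremum of $\langle|g_t|^q\rangle$ over $\mathcal H(L,\ell,\Delta)$. Up to constants depending only on $\alpha$ and $q$,*
$$R_q\asymp\begin{cases}(L\Delta)^{q/3},&0<q<3/2,\\ \sqrt{L\Delta}\,\min\{1,\kappa^2L\Delta\}^{(2q-3)/6},&3/2<q<3.\end{cases}$$
*The multiscale method attains these rates. In particular,*
$$R_2\asymp\min\{\sqrt{L\Delta},\ L\ell^{-1/3}\Delta^{2/3}\}.$$

The square-root rate persists for all $\ell$ up to $L\sqrt{L\Delta}$, so it does not depend on exactly flat curves or non-unique ideal levels. The effect is also invisible to the mean absolute gap, whose minimax rate does not involve $\ell$.

## 5 Impact of a constant step size

It remains to locate ACI itself relative to these rates.

**Theorem 5.1.** *In every model in $\mathcal H(L,\ell,\Delta)$, ACI satisfies*
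$$\langle g_t^2\rangle\le\frac{\Delta}{2\gamma}+\frac{vL\gamma}{2}.\tag{8}$$
*The right side equals $\sqrt{vL\Delta}$ at $\gamma=\sqrt{\Delta/(vL)}$. Conversely, if $L\Delta\le1$, there is a two-state model in $\mathcal H(L,1/2,\Delta)$ in which*
$$\langle g_t^2\rangle\ge c_\alpha\sqrt{L\Delta}\qquad\text{for every }\gamma>0,$$
*where $c_\alpha>0$ depends only on $\alpha$.*

The proof is in Appendix A.4. Bound (8) removes the factor $L$ from the first term of (1). It follows the argument of [1], with the quadratic potential replaced by one whose slope is capped at the largest possible gap.

By Corollary 4.1, tuned ACI has the optimal mean squared gap exactly when $\ell=O(L\sqrt{L\Delta})$. Beyond this threshold it loses a factor of order $(\ell/(L\sqrt{L\Delta}))^{1/3}$.

## 6 Discussion

If the ideal level moves slowly but the curves may otherwise change freely within (A1), the ACI update already has the best possible mean squared gap, up to a factor depending on $\alpha$. Neither the full scores nor knowledge of the model improves the worst-case rate.

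Our results have several limitations. The lower bound concerns methods that choose a level in a given nested family, with coverage evaluated at the chosen level as in [1]. This restriction is needed: in Example 4.1, a set omitting a fraction $\alpha$ of each of the three intervals has exact coverage in every state.

The upper bound concerns long-run averages, and its constant is large. We have not evaluated the multiscale method empirically. Its distribution-free guarantee has rate $T^{-1/2}$, compared with $1/(\gamma T)$ for ACI. Finally, we have not determined the rate at $q=3/2$, the rates for $q\ge3$, or the dependence of $R_2$ on $\alpha$.

## A Appendix

Write $\theta_t:=\alpha^*_{A_t}$. Let $\mathcal F_{t-1}$ be generated by the whole hidden chain and the data before time $t$. For ACI and the multiscale method, $\alpha_t$, $\theta_t$ and $g_t$ are $\mathcal F_{t-1}$-measurable. We will use the identities
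$$\mathbb E[e_t\mid\mathcal F_{t-1}]=g_t,\qquad e_t^2=v+(1-2\alpha)e_t .\tag{9}$$
The second holds because $e_t\in\{-\alpha,1-\alpha\}$. Since the curves are non-decreasing, we also have $g_t(\alpha_t-\theta_t)\ge0$.

### A.1 Estimating the hidden sign

**Proof of Lemma 4.1:** Put
$$y:=D/\nu\ge64,\qquad \mu:=\frac{\log y}{2D}>1,\qquad m:=\lceil\mu\rceil\le2\mu.$$
Then $\nu\le1/32$ and $m\nu\le(\log y)/y\le0.065$.

Fix $t>m$. Condition on $\xi_{t-m}$, the observations up to time $t-m$, and the random seed. The estimator is now a function of the remaining $m-1$ observations.

Let $P_0$ be the law of these observations given no flip in the last $m$ transitions, and $P_1$ their law given exactly one flip. The two events give opposite values of $\xi_t$. Their probabilities are $(1-\nu)^m$ and $r(1-\nu)^m$, where $r:=m\nu/(1-\nu)$.

Let $\Lambda:=dP_1/dP_0$. The law $P_1$ is an average of product measures, one for each flip time. By convexity,
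$$\mathbb E_{P_0}[\Lambda^2]\le(1+D)^{m-1}\le\exp(D\mu)=\sqrt y .$$
For any value of the observations, the estimator is wrong under one of the two events. Using $\min\{1,x\}\ge x-x^2/4$, its error probability is at least
$$(1-\nu)^m\,\mathbb E_{P_0}[\min\{1,r\Lambda\}]\ge m\nu(1-\nu)^{m-1}\Big(1-\frac{r\sqrt y}{4}\Big).$$
Here $(1-\nu)^{m-1}\ge1-m\nu\ge0.935$ and $r\sqrt y\le\frac{32}{31}(\log y)/\sqrt y\le0.54$. The error probability is therefore at least
$$0.8\,m\nu\ge0.8\,\mu\nu=0.4\,(\log y)/y.\qquad\square$$

### A.2 Frequency of large gaps

We first show that one counter competes with any slowly varying sequence.

**Lemma A.1.** *Let $0<\eta\le1/2$, $K\ge1$, $\varepsilon=1/(\exp(K)-1)$ and $\varphi(c)=\varepsilon(\exp(c)-1)$. For $b_t\in[-1,1]$, define $c_{t_0}=0$ and $c_{t+1}=\operatorname{clip}_{[0,K]}(c_t+\log(1+\eta b_t))$. Then for any $u_t\in[0,1]$,*
$$\sum_{t=t_0}^Tb_t\big(u_t-\varphi(c_t)\big)\le\eta\sum_{t=t_0}^Tb_t^2(u_t+\varepsilon)+\frac K\eta\Big(1+\sum_{t=t_0}^{T-1}|u_{t+1}-u_t|\Big).$$

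**Proof:** Let $H(c,u):=\varphi(c)-(u+\varepsilon)c$. Its derivative in $c$ is $\varphi(c)-u$, which is negative for $c<0$ and positive for $c>K$. So clipping cannot increase $H$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$\begin{aligned}H(c_{t+1},u_t)-H(c_t,u_t)&\le(\varphi(c_t)+\varepsilon)\eta b_t-(u_t+\varepsilon)\log(1+\eta b_t)\\&\le-\eta b_t\big(u_t-\varphi(c_t)\big)+\eta^2b_t^2(u_t+\varepsilon).\end{aligned}$$
We have $H(0,u)=0$. For $c\in[0,K]$ we also have $H(c,u)\ge-uc\ge-K$ and $|H(c,u')-H(c,u)|\le K|u'-u|$. The left sides above therefore sum to at least $-K(1+\sum_t|u_{t+1}-u_t|)$. Rearranging gives the claim. $\square$

**Proof of Theorem 4.2:** If $z\ge1$, then $\Psi(\delta)\ge\log2$ by (5) and the claim is trivial. Assume $z<1$, and write $\bar v:=\max\{v,2\delta\}$.

Fix $\sigma\in\{-1,1\}$ and choose $j$ so that
$$\frac{\delta}{8L}<\omega\le\frac{\delta}{4L}.$$
Consider the test $\lambda=(\sigma,j,k,K)$, where $k$ and $K$ will be chosen in Step 3.

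*Step 1: comparison sequences.* Define
$$u_{t,i}:=\operatorname{clip}_{[0,1]}\big(\sigma(i-\theta_t/\omega)-2\big),\qquad\psi_t:=\sum_ih_i(\alpha_t)u_{t,i}\in[0,1].$$
Only indices with $|i-\alpha_t/\omega|<1$ contribute to $\psi_t$. Hence $\psi_t>0$ implies $\sigma(\alpha_t-\theta_t)>\omega$, while $\sigma(\alpha_t-\theta_t)\ge4\omega$ implies $\psi_t=1$. With (A1) and (A2), this gives
$$\sigma g_t\psi_t=|g_t|\psi_t,\qquad|g_t|\psi_t\ge\ell\omega\psi_t,\qquad|g_t|\psi_t\ge\delta\,\mathbb 1\{\sigma g_t\ge\delta\}.\tag{10}$$
As a function of $\theta_t$, each $u_{t,i}$ has slope $\pm1/\omega$ on one interval and is constant elsewhere. These intervals have disjoint interiors, so
$$\sum_i|u_{t+1,i}-u_{t,i}|\le|\theta_{t+1}-\theta_t|/\omega .$$

*Step 2: the basic inequality.* Apply Lemma A.1 to counter $i$ with $b_t=\sigma e_th_i(\alpha_t)$, and sum over $i$. Using $h_i^2\le h_i$,
$$\sum_{t=t_\lambda}^T\sigma e_t\psi_t\le G_T^\lambda+\eta\sum_{t=t_\lambda}^Te_t^2(\psi_t+\varepsilon)+\frac K\eta\Big(2^j+1+\frac1\omega\sum_{t<T}|\theta_{t+1}-\theta_t|\Big).$$
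Proposition 4.1 and (9) give $G_T^\lambda\le\sqrt{2T/\pi_\lambda}$ and $\sum_{t\le T}e_t^2\le vT+\sqrt{2T}$. Since $\psi_t$ is $\mathcal F_{t-1}$-measurable, (9) and (10) also give
$$\mathbb E[\sigma e_t\psi_t]=\mathbb E[|g_t|\psi_t],\qquad\mathbb E[e_t^2\psi_t]\le v\,\mathbb E[\psi_t]+\mathbb E[|g_t|\psi_t].$$
Take expectations, divide by $T$ and let $T\to\infty$. With $I:=\langle|g_t|\psi_t\rangle$, we obtain
$$(1-\eta)I\le\eta v\big(\langle\psi_t\rangle+\varepsilon\big)+\frac{K\Delta}{\eta\omega}.$$
Now $\eta\le1/2$, $v\le\bar v$ and $\Delta/\omega\le8z\delta^2/\bar v$. Hence
$$I\le2\eta\bar v\big(\langle\psi_t\rangle+\varepsilon\big)+\frac{16Kz\delta^2}{\eta\bar v}.\tag{11}$$

*Step 3: choosing the test.* In each case we specify some $\eta_0\le1/2$ and take $\eta=2^{-k}\in(\eta_0/2,\eta_0]$.

Suppose first that $\kappa\sqrt z\ge1$. Take $\eta_0=\delta\sqrt z/\bar v$ and $K=1$, so that $\varepsilon<1$. Then (11) and (5) give
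$$I\le36\,\delta\sqrt z\le52\,\delta\,\Psi(\delta).$$

Suppose instead that $\kappa\sqrt z<1$. Take
$$\eta_0=\frac{\delta}{32\kappa\bar v},\qquad K=\Big\lceil\log\Big(1+\frac1{\kappa^2z}\Big)\Big\rceil,$$
so that $\varepsilon\le\kappa^2z$. We have $2\eta\bar v\le\delta/(16\kappa)\le\ell\omega/2$, so (10) gives $2\eta\bar v\langle\psi_t\rangle\le I/2$. Moving this term to the left of (11),
$$I\le\frac{\delta\varepsilon}{8\kappa}+2048K\kappa z\delta\le2049K\kappa z\delta .$$
Moreover,
$$K\le1+2\log\Big(1+\frac1{\kappa\sqrt z}\Big)\le3.5\log\Big(1+\frac1{\kappa\sqrt z}\Big).$$
Since $z<1$, the minimum in (4) is attained by its second term. Thus $I\le7200\,\delta\,\Psi(\delta)$.

In both cases (10) gives $\langle\mathbb 1\{\sigma g_t\ge\delta\}\rangle\le I/\delta$. Summing over the two signs proves the theorem with $C=14400$. $\square$

This proof does not use the Markov property. It applies to any filtration to which the errors are adapted, provided the conditional miscoverage curves satisfy (A1) and (A2) at predictable levels $\theta_t$ with $\langle|\theta_{t+1}-\theta_t|\rangle\le\Delta$.

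### A.3 Moments of the gap

**Proof of Corollary 4.1:** Put $\tau:=L\Delta\le1$ and
$$\delta_0:=\tau^{1/3}\ \le\ \delta_1:=\min\{1,(\kappa^2\tau)^{1/3}\}.$$
The two claimed rates are $\delta_0^q$ and $\sqrt\tau\,\delta_1^{q-3/2}$. Constants below depend only on $\alpha$ and $q$.

For the upper bound, Theorem 4.2 and the reverse Fatou lemma give
$$\langle|g_t|^q\rangle\le C\int_0^1q\delta^{q-1}\Psi(\delta)\,d\delta .$$
We have $v\tau\le z\delta^3\le2\tau$, so (5) gives $\Psi(\delta)\lesssim\min\{1,\sqrt\tau\,\delta^{-3/2}\}$. For $q<3/2$, this bounds the integral by $O(\delta_0^q)$. For $3/2<q<3$, it bounds the integral over $[0,\delta_1]$ by $O(\sqrt\tau\,\delta_1^{q-3/2})$.

If $\delta_1<1$, then $\kappa=\delta_1^{3/2}/\sqrt\tau$. For $\delta>\delta_1$, definition (4) then gives
$$\Psi(\delta)\lesssim\sqrt\tau\,\delta_1^{3/2}\delta^{-3}\big(1+\log(\delta/\delta_1)\big).$$
Since $q<3$, the integral over $[\delta_1,1]$ is also $O(\sqrt\tau\,\delta_1^{q-3/2})$.

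For the lower bound, Theorem 4.1 gives $R_q\ge\delta^q\Psi(\delta)/80$ whenever $\delta\le v/8$. At $\delta=v\delta_0/8$ we have $z\ge1$, so $R_q\gtrsim\delta_0^q$ by (5). At $\delta=v\delta_1/8$ we have $\kappa\sqrt z\ge1$, so (5) gives $\Psi(\delta)\gtrsim\sqrt\tau\,\delta_1^{-3/2}$. Hence $R_q\gtrsim\sqrt\tau\,\delta_1^{q-3/2}$. $\square$

### A.4 Bounds for a constant step size

The ACI iterates stay in $[-\gamma,1+\gamma]$ [1, Lemma 4.1]. Thus $\sum_{t\le T}e_t=(\alpha_1-\alpha_{T+1})/\gamma$ is bounded, and (9) gives
$$\frac1T\sum_{t\le T}e_t^2=v+O(1/T).\tag{12}$$

**Proof of the upper bound in Theorem 5.1:** Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(u)=\operatorname{clip}_{[-\alpha,1-\alpha]}(Lu)$. Put $u_t:=\alpha_t-\theta_t$ and $d_t:=\theta_{t+1}-\theta_t$, so that $u_{t+1}=u_t-\gamma e_t-d_t$. The range of $\Phi'$ gives
$$\Phi(u-d)\le\Phi(u)+\alpha\max\{d,0\}+(1-\alpha)\max\{-d,0\}=\Phi(u)+\tfrac12|d|+(\alpha-\tfrac12)d .$$
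Since $\Phi'$ is $L$-Lipschitz, it follows that
$$\Phi(u_{t+1})\le\Phi(u_t)-\gamma e_t\Phi'(u_t)+\tfrac12L\gamma^2e_t^2+\tfrac12|d_t|+(\alpha-\tfrac12)d_t .$$
The gap $g_t$ lies in $[-\alpha,1-\alpha]$ and satisfies $g_tu_t\ge0$ and $|g_t|\le L|u_t|$. Therefore
$$\mathbb E[e_t\Phi'(u_t)]=\mathbb E[g_t\Phi'(u_t)]\ge\mathbb E[g_t^2].$$
Now average over $t$. The terms in $\Phi(u_t)$ and the signed terms $d_t$ telescope to bounded quantities. By (12) and (A3), $\gamma\langle g_t^2\rangle\le vL\gamma^2/2+\Delta/2$, which is (8). $\square$

**Proof of the lower bound in Theorem 5.1:** Use Example 4.1 with $\rho=1$, $\delta=v/8$ and $\nu=L\Delta/2\le1/2$. Only the two steep states occur, and $2w\nu=\delta\Delta\le\Delta$. So the model lies in $\mathcal H(L,1/2,\Delta)$.

Put
$$x_t:=(\alpha_t-\theta_t)/w,\qquad m_t:=\min\{|x_t|,1\},\qquad\beta:=\gamma/w .$$
By (6), monotonicity and (A1), we have $\delta m_t\le|g_t|\le m_t$. Unless the sign flips, $x_{t+1}=x_t-\beta e_t$.

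Pass to a subsequence of horizons along which all the averaged expectations below converge, and denote their limits by $\bar{\mathbb E}$. Let
$$R:=\bar{\mathbb E}[m_t^2],\qquad P:=\bar{\mathbb E}\big[\mathbb 1\{|x_t|>1/2\}\big]\le4R.$$
Since $\langle g_t^2\rangle\ge\delta^2R$, it suffices to prove $R\ge c\sqrt\nu$ with $c>0$ depending only on $\alpha$.

*Large steps.* If $\beta>1/4$, then $|\beta e_t|\ge v/4$. Without a flip, one of $m_t$ and $m_{t+1}$ is at least $v/8$. Hence $2R\ge(1-\nu)v^2/64$, so $R\ge v^2/256$. Assume from now on that $\beta\le1/4$.

*Error due to lag.* Let $\Gamma_t:=\operatorname{clip}_{[-1/4,1/4]}((\alpha_t-\alpha)/w)$. We always have $|\Gamma_{t+1}-\Gamma_t|\le\beta$. If $|x_t|\le1/2$, then $\Gamma_{t+1}=\Gamma_t=\xi_t/4$. The flip between times $t$ and $t+1$ is independent of $(\xi_t,\alpha_{t+1})$, so
$$\mathbb E[\xi_{t+1}\Gamma_{t+1}]=(1-2\nu)\mathbb E[\xi_t\Gamma_{t+1}]\le(1-2\nu)\mathbb E[\xi_t\Gamma_t]+\beta\,\mathbb P(|x_t|>1/2).$$
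Averaging gives $2\nu\,\bar{\mathbb E}[\xi_t\Gamma_t]\le\beta P$. Also $\bar{\mathbb E}[\xi_t\Gamma_t]\ge(1-2P)/4$. Hence $P\ge\nu/(2\beta+2\nu)$, and
$$R\ge\frac{\nu}{8(\beta+\nu)}.\tag{13}$$

*Error due to noise.* Let $W(x):=1-\cos x\in[0,2]$. Then $\mathbb E[W(x_{t+1})]\ge\mathbb E[W(x_t-\beta e_t)]-2\nu$. We have $W''\ge1/2$ on $[-3/4,3/4]$ and $W''\ge-1$ everywhere, so Taylor's theorem gives
$$W(x_t-\beta e_t)-W(x_t)\ge-\beta e_t\sin x_t+\frac{\beta^2}{4}\Big(e_t^2-3\cdot\mathbb 1\{|x_t|>1/2\}\Big).$$
Moreover, $\mathbb E[e_t\sin x_t]=\mathbb E[g_t\sin x_t]\le\mathbb E[m_t^2]$. Averaging and using (12),
$$2\nu+\beta R\ge\frac{\beta^2}{4}(v-3P)\ge\frac{\beta^2v}{4}-3\beta^2R .$$
Since $3\beta^2\le\beta$, we obtain
$$R\ge\frac{\beta v}{8}-\frac\nu\beta.\tag{14}$$

If $\beta\ge4\sqrt{\nu/v}$, then (14) gives $R\ge\sqrt{v\nu}/4$. Otherwise $\beta+\nu\le5\sqrt{\nu/v}$, and (13) gives $R\ge\sqrt{v\nu}/40$. $\square$
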